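# Optimal Convergence Time of Time-Average Optimization, With or Without a Unique Lagrange Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-average optimization, one decision per slot is taken from a possibly non-convex set, and the running average must solve a convex program. The drift-plus-penalty algorithm is known to converge in $O(1/\epsilon)$ slots for locally-polyhedral dual functions and in $O(1/\epsilon^{1.5})$ slots for locally-smooth ones, provided the Lagrange multiplier is unique. This paper settles whether these exponents are optimal and whether uniqueness is needed. If the dual function has growth of order $p$ about its set of multipliers, the optimal dimension-free convergence time is $\Theta(1/\epsilon^{2-1/p})$. The lower bound holds for every decision sequence, even one computed offline. The upper bound holds for arbitrary multiplier sets. It is attained by one algorithm that knows neither $p$ nor $\epsilon$ and discards no transient. A new algorithm is necessary: without uniqueness, drift-plus-penalty can need nearly $1/\epsilon^2$ slots on a two-dimensional problem with $p=1$. For finite decision sets with linear-quadratic data, however, drift-plus-penalty always converges in $O(\epsilon^{-1}\log\epsilon^{-1})$ slots.

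## I. INTRODUCTION

A scheduler often has only discrete options in each slot, while its users care about average service. Supittayapornpong, Huang, and Neely [1] model this as *time-average optimization*. Decisions $x(0),x(1),\dots$ are taken from a compact set $\mathcal X\subset\mathbb R^I$, and their average should solve

$$
\begin{aligned}
\text{Minimize}\quad & f(x)\\
\text{Subject to}\quad & g_j(x)\le 0,\quad j\in\{1,\dots,J\},\qquad x\in\overline{\mathcal X},
\end{aligned}\tag{1}
$$

where $f$ and $g_j$ are convex and $\overline{\mathcal X}$ is the convex hull of $\mathcal X$. The drift-plus-penalty algorithm [2] treats this problem with one linear minimization over $\mathcal X$ per slot. Its general convergence time is $O(1/\epsilon^2)$. Building on [3], the work [1] lowers this to $O(1/\epsilon)$ or $O(1/\epsilon^{1.5})$ when the dual function falls off linearly or quadratically from a *unique* Lagrange multiplier. None of these bounds depends explicitly on the dimension.

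Two questions remain. The first is whether uniqueness can be dropped, as the simulations in [1] and its stochastic counterpart [4] suggest. The assumption is fragile, since one redundant active constraint can destroy it. The second is whether the exponent $1.5$ belongs to the problem or only to the algorithm. This paper answers both.

The closest later result is that of Gao et al. [5] for online linear programming. Under growth of order $p$, they obtain average error $O(T^{-p/(2p-1)}\log T)$ at a known horizon $T$, again with a unique multiplier. Lyu [6] obtains $O(T^{-1}\log T)$ at a known horizon under non-degeneracy conditions that imply uniqueness. Accuracy at one prescribed horizon is a weaker requirement than that of [1], where the average must become accurate and stay accurate. Fast rates are also known for strongly convex programs [7] and under dual error bounds [8], but those results need a convex decision set.

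On the converse side, the square-root law of Berry and Gallager [9] and the $T^{1/3}$ bound of Liu [10] express tradeoffs like ours, but they arise from randomness. Problem (1) has none. Lower bounds for the approximate Carathéodory problem [11] are deterministic but do not address dual growth. If constants may grow with $I$, one can solve (1) offline, store a Carathéodory decomposition of the solution, and round it with error $O(I/T)$. Our converse concerns dimension-free bounds such as those of [1].

The contributions are as follows.

1. We give an algorithm whose error is $O(T^{-p/(2p-1)})$ at every time $T$, for every growth order $p$ and every non-empty multiplier set (Theorem 2). It does the same work per slot as drift-plus-penalty.
2. We prove that no decision sequence achieves a better exponent (Theorem 3). In particular, $1/\epsilon^{1.5}$ is optimal for locally-smooth problems.
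3. We show that the fast rates of [1] fail without uniqueness, for every stepsize and every averaging window (Theorem 4).
4. We identify a class, containing all the examples of [1], on which the unmodified algorithm needs no uniqueness and improves from $O(1/\epsilon^{1.5})$ to $O(\epsilon^{-1}\log\epsilon^{-1})$ (Theorem 5).

Section II states the model. Section III builds the algorithm, and Section IV proves its fast convergence. Section V gives the converse results. Section VI treats finite decision sets, Section VII revisits the examples of [1], and Section VIII concludes.

## II. TIME-AVERAGE OPTIMIZATION

### A. Error and convergence time

Problem (1) is assumed feasible, with optimal value $f^{\rm opt}$. As in [1], $f$ and $g_j$ are convex and $M$-Lipschitz on a compact convex set $\mathcal Y\supseteq\overline{\mathcal X}$. Norms are Euclidean unless marked otherwise. Define

$$\operatorname{err}(x)=\max\{f(x)-f^{\rm opt},\,g_1(x),\dots,g_J(x)\},\qquad \bar x(T)=\frac1T\sum_{t=0}^{T-1}x(t).$$

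The *convergence time* of a decision sequence is the least $T_\epsilon$ with the following property: for some $t_0<T_\epsilon$, the average over slots $t_0,\dots,t-1$ has error at most $\epsilon$ for all $t\ge T_\epsilon$. Thus a transient may be discarded, but its length is counted.

### B. The dual subgradient algorithm

Let $h(x,y)=(g(y),\,x-y)$, and let $G>0$ bound $\|h\|$ on $\mathcal X\times\mathcal Y$. For $\lambda=(w,z)\in\Pi=\mathbb R^J_+\times\mathbb R^I$, the dual function is

$$d(\lambda)=\min_{x\in\mathcal X,\;y\in\mathcal Y}\big[f(y)+\lambda^\top h(x,y)\big].\tag{2}$$

It is concave and $G$-Lipschitz, and the gap $\Delta(\lambda)=f^{\rm opt}-d(\lambda)$ is non-negative. Drift-plus-penalty with parameter $V>0$ is the following method.

> **Algorithm 1** (from [1]). Start at $\lambda(0)=0$. In slot $t$, choose $(x(t),y(t))$ attaining (2) at $\lambda(t)$. Let $\lambda(t+1)$ be the projection of $\lambda(t)+h(x(t),y(t))/V$ onto $\Pi$.

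By [1, Theorem 1], the average of $x(t)$ over slots $t_0,\dots,t_0+T-1$ has error at most

$$\frac{G^2}{V}+\big(1+M+\|\lambda(t_0)\|\big)\frac VT\,\|\lambda(t_0+T)-\lambda(t_0)\|.\tag{3}$$

Ties in (2) may be broken arbitrarily throughout this paper.

### C. The multiplier set

**Assumption 1.** The set $\Lambda=\{\lambda\in\Pi:\Delta(\lambda)=0\}$ of Lagrange multipliers is non-empty.

This is weaker than the Slater condition of [1]. Let $\delta(\lambda)$ be the distance from $\lambda$ to $\Lambda$. Let $P$ be the orthogonal projection onto the linear space parallel to the affine hull of $\Lambda$. A non-empty convex set has a relative interior point, so we can fix $\lambda^\circ\in\Lambda$ and $r\in(0,1]$ such that

$$\lambda^\circ+Pu\in\Lambda\quad\text{whenever }\|u\|\le r.\tag{4}$$

If the multiplier is unique, then $P=0$ and we take $r=1$. Put $D=\|\lambda^\circ\|+7$.

**Assumption 2** (growth of order $p\ge1$). There is an $L>0$ with $\Delta(\lambda)\ge L\min\{\delta(\lambda),\delta(\lambda)^p\}$ for all $\lambda\in\Pi$.

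By concavity, it suffices to check this where $\delta\le1$. The locally-polyhedral and locally-smooth assumptions of [1] are the cases $p=1$ and $p=2$ with $\Lambda$ a single point. By the Łojasiewicz inequality, every semialgebraic problem satisfying the Slater condition has some finite $p$.

## III. GENERAL CONVERGENCE RESULT

By (3), error is caused by movement of the dual vector. Growth limits movement away from $\Lambda$, but not movement along $\Lambda$. Our algorithm uses the fact that sustained movement along $\Lambda$ points toward $\lambda^\circ$. When it detects such movement, it takes a long step in the same direction and restarts. Only a bounded number of these steps can be needed.

Several ingredients come from earlier work: adding a scaled queue to a multiplier estimate [12], halving the stepsize over frames [13], and searching a grid of unknown parameters [14]. The count of long steps follows the perceptron argument [15]. Assumption 1 holds throughout this section.

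### A. One slot

We first remove the projection, using a device from [16]. For $\lambda\in\mathbb R^{J+I}$, let $\lambda_+$ be its projection onto $\Pi$, and let $\lambda_-=\lambda_+-\lambda$. To *act at* $\lambda$ means to choose $(x,y)$ attaining (2) at $\lambda_+$, implement $x$, and compute

$$v=\frac{h(x,y)}{3G}+\frac23\,\frac{\lambda_-}{\|\lambda_-\|},$$

where the last term is zero if $\lambda_-=0$. Then $\|v\|\le1$. For the analysis, put

$$\varphi=\frac{f(y)-f^{\rm opt}}{3G},\qquad F(\lambda)=\frac{\Delta(\lambda_+)}{3G}+\frac{\|\lambda_-\|}{3}\ge0.$$

The vector $\lambda_-$ is non-negative, vanishes in the $z$ coordinates, and is orthogonal to $\lambda_+$. Hence (2) gives

$$\varphi+\lambda^\top v\le-F(\lambda),\qquad \varphi+\mu^\top v\ge0\quad\text{for all }\mu\in\Lambda.\tag{5}$$

Subtracting these and expanding a square gives, for $\mu\in\Lambda$,

$$\|\lambda+v/V-\mu\|^2\le\|\lambda-\mu\|^2-2F(\lambda)/V+1/V^2.\tag{6}$$

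Let $S(T)=\sum_{t<T}v(t)$ and $E(T)=\sum_{t<T}[\varphi(t)+\lambda^{\circ\top}v(t)]\ge0$. Jensen's inequality gives $T[f(\bar y(T))-f^{\rm opt}]\le3G[E(T)-\lambda^{\circ\top}S(T)]$. Also, both $Tg_j(\bar y(T))$ and $T\|\bar x(T)-\bar y(T)\|$ are at most $3G\|S(T)\|$. The Lipschitz property then yields

$$T\operatorname{err}(\bar x(T))\le3G\big[E(T)+(D+M)\|S(T)\|\big].\tag{7}$$

### B. The algorithm

A *run* has a queue threshold $B\ge1$, a step length $\theta\le1$, and a time scale $\tau\ge1$. It uses

$$V_k=\frac{2^kB}{\theta},\qquad N_k=\begin{cases}B^2+\lfloor B\sqrt{2^k\tau}\rfloor&\text{if }2^kB^2\ge\tau,\\ B^2&\text{otherwise.}\end{cases}$$

> **Run$(c,B,\theta,\tau)$.**
>
> *Transient phase.* Set $\lambda=c$. For $B^2$ slots, act at $\lambda$ and set $\lambda\leftarrow\lambda+v/V_0$. Call the final vector $c_1$, and set $Q=0$.
>
> *Steady state phase.* For frames $k=1,2,\dots$:
>
> 1. In each of $N_k$ slots, act at $c_k+Q/V_k$ and set $Q\leftarrow Q+v$. If now $\|Q\|>4B$, or if this is the frame's last slot and $\|Q\|>B$, stop and return $c_1+\theta Q/\|Q\|$.
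> 2. Set $c_{k+1}=c_k+Q/V_k$. The queue $Q$ is not reset.

> **Algorithm 2.** For levels $\ell=0,1,2,\dots$, let $\tau_\ell$ be one plus the number of slots used before level $\ell$. For $i=0,\dots,\ell$, perform the following *trial*:
>
> 1. Set $\theta=2^{-i}$, $B=16^{\ell-i}$, and $c=0$.
> 2. Repeat $c\leftarrow\text{Run}(c,B,\theta,\tau_\ell)$ a total of $\theta^{-2}$ times.

A run may last forever. The algorithm stores $O(I+J)$ numbers, and the only constant it needs is $G$. Summing geometric series gives

$$\sum_{k\ge1}\frac{B^2}{V_k}=\theta B,\qquad\sum_{k\ge1}\frac{N_k}{V_k}\le\theta B+\frac{\theta B}{1-2^{-1/2}}\le5\theta B.\tag{8}$$

### C. Analysis

**Lemma 1.** After any slot of a steady state phase,

$$\sum\varphi(t)+c_1^\top Q\le9\theta B,\tag{9}$$

where the sum covers that phase so far. If the run started at $c$ and returns $c'$, then

$$\|c'-\lambda^\circ\|^2\le\|c-\lambda^\circ\|^2+20\theta^2-2\theta r\,\frac{\|PQ\|}{\|Q\|}.\tag{10}$$

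*Proof.* Suppose the current frame is $K$, and let $Q_k$ be the queue at the end of frame $k<K$. The stopping rule gives $\|Q_k\|\le B$ and $\|Q\|\le5B$. Let $k(t)$ be the frame containing slot $t$, and let $Q(t)$ be the queue before that slot. By (5), the left side of (9) is at most

$$-\sum_t(c_{k(t)}-c_1)^\top v(t)-\sum_t\frac{Q(t)^\top v(t)}{V_{k(t)}}.$$

Since $c_{k+1}-c_k=Q_k/V_k$, the first term equals $-\sum_{k<K}Q_k^\top(Q-Q_k)/V_k$. This is at most $6\theta B$ by (8). For the second term, use $-2Q(t)^\top v(t)\le\|Q(t)\|^2-\|Q(t+1)\|^2+1$. Frame $k$ then contributes at most $(B^2+N_k)/(2V_k)$, and these contributions total at most $3\theta B$. This proves (9).

By (5), $\sum\varphi(t)+\mu^\top Q\ge0$ for every $\mu\in\Lambda$. Hence $Q^\top(\mu-c_1)\ge-9\theta B$. Choosing $\mu=\lambda^\circ-rPQ/\|PQ\|$, or $\mu=\lambda^\circ$ if $PQ=0$, gives

$$Q^\top(\lambda^\circ-c_1)\ge r\|PQ\|-9\theta B.$$

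When the run stops, $\|Q\|>B$, so

$$\|c'-\lambda^\circ\|^2\le\|c_1-\lambda^\circ\|^2+19\theta^2-2\theta r\|PQ\|/\|Q\|.$$

By (6), the transient phase increases the squared distance to $\lambda^\circ$ by at most $B^2/V_0^2=\theta^2$. This proves (10). ∎

A trial starts at $0$ and has $\theta^{-2}$ runs. So every transient-phase vector, including $c$ and $c_1$, satisfies

$$\|\lambda-\lambda^\circ\|^2\le\|\lambda^\circ\|^2+20<D^2.\tag{11}$$

**Theorem 1.** If slot $T-1$ belongs to level $\ell$ of Algorithm 2, then

$$\operatorname{err}(\bar x(T))\le32\,GD(D+M)\,\frac{16^\ell}{T}.\tag{12}$$

In particular, $\operatorname{err}(\bar x(T))\le512\,GD(D+M)/\sqrt T$ for all $T\ge1$.

*Proof.* We bound the contribution of one complete or partial run to (7). By (11), its transient phase changes $S$ by at most $2DV_0$ in norm. By (5) and telescoping, that phase adds to $E$ at most

$$\sum(\lambda^\circ-\lambda(t))^\top v(t)\le\frac{V_0D^2}{2}+\frac{B^2}{2V_0}\le\frac{D^2B}{\theta}.$$

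Its steady state phase changes $S$ by $Q$, where $\|Q\|\le5B$. By (9) and (11), that phase adds at most $9\theta B+5DB\le D^2B$ to $E$.

The run therefore adds at most $5D(D+M)B/\theta$ to the bracket in (7). Trial $i$ of level $\ell'$ adds at most $5D(D+M)16^{\ell'}2^{-i}$. Summing over $i$ and $\ell'\le\ell$ gives (12).

For $\ell\ge1$, the first transient phase of level $\ell-1$ lasts $256^{\ell-1}$ slots. Thus $16^\ell\le16\sqrt T$, which also holds for $\ell=0$. ∎

Theorem 1 gives convergence time $O(1/\epsilon^2)$ without any growth assumption. It also reduces faster convergence to showing that the levels last longer.

## IV. FAST CONVERGENCE WITHOUT A UNIQUE MULTIPLIER

Assumptions 1 and 2 hold throughout this section. Define

$$\alpha=4+3G/L,\qquad A(V)=\alpha V^{1-1/p}.$$

The first lemma extends the drift argument of [1] to a set of multipliers.

**Lemma 2.** Let $V\ge1$ and $A\ge A(V)$. Starting from $\lambda$, perform $n$ steps, each of which acts at the current vector and adds $v/V$ to it. The result $\lambda'$ satisfies

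$$\delta(\lambda')\le\max\Big\{\delta(\lambda)-\frac{n}{2AV},\ \frac{2A}{V}\Big\}.$$

*Proof.* By induction it suffices to take $n=1$. Put $s=\max\{F(\lambda),1/V\}$. Then $\|\lambda_-\|\le3s$, $\Delta(\lambda_+)\le3Gs$, and $\max\{s,s^{1/p}\}\le sV^{1-1/p}$. Assumption 2 gives

$$\delta(\lambda)\le\|\lambda_-\|+\delta(\lambda_+)\le3s+(1+3G/L)\max\{s,s^{1/p}\}\le As.$$

If $\delta(\lambda)\le A/V$, then $\delta(\lambda')\le(A+1)/V\le2A/V$. Otherwise $F(\lambda)\ge\delta(\lambda)/A>1/V$. In that case (6), applied to the nearest multiplier, gives

$$\delta(\lambda')^2\le\delta(\lambda)^2-\frac{\delta(\lambda)}{AV}\le\Big(\delta(\lambda)-\frac1{2AV}\Big)^2.$$

The quantity in parentheses is positive, so the claim follows. ∎

Call frame $k$ *regular* if $A(V_k)\le B/12$. The regular frames form an initial segment of $\{1,2,\dots\}$.

**Lemma 3.** Consider a trial with

$$\theta\le r/D^2,\qquad B\ge(4D\alpha/\theta^2)^p.\tag{13}$$

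Frame 1 is regular. If the trial ends, then at least one of its runs stops in a frame that is not regular.

*Proof.* Condition (13) gives $A(V_0)\le A(V_1)\le\theta B/(2D)\le B/12$, so frame 1 is regular.

Consider any run of the trial. Its starting point has $\delta(c)\le D$ by (11). Lemma 2 with $A=\theta B/(2D)$ and $n=B^2$ gives $\delta(c_1)\le B/(6V_0)$.

Now let $k$ be regular, and suppose $\delta(c_k)\le B/(6V_{k-1})=B/(3V_k)$. The frame begins with $\|Q\|\le B$, so its first vector is within $4B/(3V_k)$ of $\Lambda$. Lemma 2 with $A=B/12$ and $N_k\ge B^2$ gives

$$\delta(c_k+Q/V_k)\le\begin{cases}4B/(3V_k)&\text{after every slot of the frame,}\\ B/(6V_k)&\text{after its last slot.}\end{cases}$$

The second bound is the hypothesis on $c_{k+1}$. By induction, these bounds hold in every regular frame that the run reaches.

Differences of points of $\Lambda$ lie in the range of $P$. Therefore

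$$\|Q-PQ\|\le V_k\big[\delta(c_k)+\delta(c_k+Q/V_k)\big].$$

This is at most $5B/3$ after every slot of a regular frame, and at most $B/2$ after its last slot. The corresponding stopping thresholds are $4B$ and $B$. So a run that stops in a regular frame has $\|PQ\|\ge\|Q\|/2$.

If all $\theta^{-2}$ runs stopped in regular frames, then by (10) the last returned vector would have squared distance to $\lambda^\circ$ at most

$$\|\lambda^\circ\|^2+20-r/\theta\le\|\lambda^\circ\|^2+20-D^2<0.$$

This is impossible. ∎

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 satisfies

$$\operatorname{err}(\bar x(T))\le C\,T^{-p/(2p-1)}\qquad\text{for all }T\ge1,$$

where $C$ depends only on $G$, $M$, $L$, $p$, $\|\lambda^\circ\|$, and $r$. Its convergence time is therefore $O(1/\epsilon^{2-1/p})$, simultaneously for all $\epsilon\in(0,1]$.

*Proof.* Fix the largest $\theta=2^{-i}$ with $\theta\le r/D^2$. At a level $\ell\ge i$, the trial with this $\theta$ has $B=\theta^416^\ell$. Let $\ell_0$ be the first level at which this trial satisfies (13).

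If $p=1$, then $A(V)$ is constant, so every frame of that trial is regular. By Lemma 3 the trial never ends. The algorithm never passes level $\ell_0$, and (12) proves the claim.

Let $p>1$, and suppose a level $\ell\ge\ell_0$ ends. Let $k$ be the last regular frame for the chosen trial. Frame $k+1$ is not regular, so

$$2^kB^2=\theta BV_k\ge\frac{\theta B}{2}\Big(\frac{B}{12\alpha}\Big)^{p/(p-1)}=\kappa\Gamma^\ell,\qquad\Gamma=16^{(2p-1)/(p-1)},$$

where $\kappa>0$ depends only on $\theta$, $\alpha$, and $p$.

By Lemma 3, some run completes frame $k$. If $2^kB^2\ge\tau_\ell$, that frame lasts at least $\sqrt{2^kB^2\tau_\ell}$ slots. Otherwise $\tau_\ell$ itself exceeds this number. In both cases,

$$\tau_{\ell+1}\ge\sqrt{\kappa\Gamma^\ell\tau_\ell}.$$

Put $\beta=\min\{\Gamma^{-\ell_0},\kappa\Gamma^{-2}\}$. Then $\tau_\ell\ge\beta\Gamma^\ell$ at every level reached. This follows from $\tau_\ell\ge1$ when $\ell\le\ell_0$, and by induction afterward.

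If slot $T-1$ lies in level $\ell$, then $T\ge\tau_\ell$, so $16^\ell\le(T/\beta)^{(p-1)/(2p-1)}$. Substituting into (12) completes the proof. ∎

Theorems 1 and 2 give all three convergence times of [1] with one algorithm. They need neither uniqueness nor a Slater condition, and the average starts at slot $0$. The constants have not been optimized.

## V. CONVERSE RESULTS

The problems in this section have one constraint, $g_1\equiv-1$, and satisfy the Slater condition of [1].

### A. A bound for every decision sequence

For $p=1$, take $\mathcal X=\{-1,1\}$, $\mathcal Y=[-2,2]$, and $f(y)=|y|$. Here $\Delta(w,z)\ge w+|z|$. Every average of odd length $T$ has error at least $1/T$, so the convergence time is $\Omega(1/\epsilon)$. The next theorem treats $p>1$.

**Theorem 3.** Let $p>1$ and $0<\epsilon\le1/200$. There are two problems with $G\le6$, $M\le2$, multipliers of norm at most $2$, and growth of order $p$ with $L=5^{-p}$, such that:

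(a) The first has a unique multiplier, and every decision sequence has convergence time at least $10^{-4}/\epsilon^{2-1/p}$.

(b) In the second, every decision sequence has convergence time at least $10^{-4}/\epsilon^{2-1/(p+1)}$.

*Proof.* Let $q=p/(p-1)$, and choose

$$\text{(a)}\ \ n=\lfloor(16\epsilon)^{-2/q}\rfloor,\ m=0;\qquad\text{(b)}\ \ n=\lfloor(200\epsilon)^{-2p/(p+1)}\rfloor,\ m=\lceil4n^q\rceil.$$

In both cases $n\ge1$ and $16\epsilon\sqrt n\le1$. Write $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^n\times\mathbb R^m$. When $m=0$, all terms involving the third block are omitted. Let $\mathbf e_i$ denote the coordinate vectors, and let $b=\frac1{2n}(1,\dots,1)\in\mathbb R^n$. Set $\mathcal X=\mathcal X_1\cup\mathcal X_2$, where

$$
\begin{aligned}
\mathcal X_1&=\{(0,\ \pm\mathbf e_i-b,\ a):\ i\le n,\ a\in\mathbb R_+^m,\ \|a\|\le1\},\\
\mathcal X_2&=\{(\|u\|^q,\ u,\ \mathbf e_l):\ n^{-1/2}\le\|u\|\le1,\ l\le m\}.
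\end{aligned}
$$

Let $f(y)=y_0+\|y'\|+\|y''\|$, and let $\mathcal Y$ be the product of the radius-2 balls about the origin in the three blocks. The bounds on $G$ and $M$ hold. We have $f\ge0$ on $\overline{\mathcal X}$, and $0\in\overline{\mathcal X}$ because $\|b\|_1=1/2$. Hence $f^{\rm opt}=0$.

*Growth.* Put $\sigma=\max_{x\in\mathcal X}(-x_0-z'^\top x'-z''^\top x'')$. Minimizing over $y$ in (2) and using $0\le x_0\le1$ gives

$$\Delta(w,z)\ge w+|z_0-1|+2(\|z'\|-1)_++2(\|z''\|-1)_++\sigma.$$

The decisions in $\mathcal X_1$ give $\sigma\ge\frac12\|z'\|_\infty+\|z''_-\|$, where $z''_-$ is the negative part of $z''$.

Let $s=\min\{\|z'\|,1\}$ and $\rho=(s/2)^{p-1}$, so that $\rho^q=\rho s/2=(s/2)^p$. If $\rho<n^{-1/2}$, then $\sigma\ge s/(2\sqrt n)\ge\rho^q$. Otherwise, the choice $u=-\rho z'/\|z'\|$ gives $\sigma\ge\rho^q-\min_lz''_l$. In case (b), the subtracted term satisfies

$$\min_lz''_l\le\|z''\|/\sqrt m\le\rho^q/2+(\|z''\|-1)_+.$$

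In all cases,

$$\Delta\ge w+|z_0-1|+(\|z'\|-1)_++(\|z''\|-1)_++\max\big\{\|z''_-\|,\ \tfrac12(s/2)^p\big\}.$$

Thus $\Delta=0$ forces $w=0$, $z_0=1$, $z'=0$, $z''\ge0$, and $\|z''\|\le1$. Direct substitution shows that every such point is a multiplier. In particular, the multiplier is unique when $m=0$. The last display also gives $\delta\le\Delta+s\le\Delta+4\Delta^{1/p}$, which implies Assumption 2 with $L=5^{-p}$.

*Rounding.* Let $T=n\lfloor1/(16\epsilon\sqrt n)\rfloor$, so that

$$\frac{\sqrt n}{32\epsilon}\le T\le\frac{\sqrt n}{16\epsilon}.\tag{14}$$

Suppose a sequence has convergence time at most $T$. Delete its discarded prefix, and let $X(t)$ be the sum of the first $t$ remaining decisions. For $T\le t\le2T$,

$$X_0(t)+\|X'(t)\|+\|X''(t)\|\le2\epsilon T\le\sqrt n/8.\tag{15}$$

Split slots $T,\dots,2T-1$ into blocks of length $n$. By (15), the sum of $x'(t)$ over one block has $\ell_1$ norm at most $n/4$. The sum of $x'(t)+b$ is therefore within $\ell_1$ distance $n/4$ of $(\frac12,\dots,\frac12)$. So it is at $\ell_1$ distance at least $n/4$ from $\mathbb Z^n$.

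Decisions in $\mathcal X_1$ contribute integer vectors to this sum. A decision in $\mathcal X_2$ contributes a vector of $\ell_1$ norm at most $\sqrt n\|u\|+\frac12\le\frac32\sqrt n\|u\|$. Adding over the blocks, the decisions from $\mathcal X_2$ in these $T$ slots satisfy

$$\sum\|u\|\ge\frac{T}{6\sqrt n}.\tag{16}$$

*Case (a).* Each such decision has $\|u\|^q\ge n^{-(q-1)/2}\|u\|$. Then (15) and (16) give

$$2\epsilon T\ge X_0(2T)\ge Tn^{-q/2}/6\ge16\epsilon T/6,$$

a contradiction.

*Case (b).* Suppose there are $k$ such decisions. Then $X''(2T)$ dominates a non-negative integer vector with sum $k$. So $\sqrt k\le\|X''(2T)\|$, and (15) gives $k\le n$. Hölder's inequality and (14)–(16) give

$$\frac1{192\epsilon}\le\sum\|u\|\le k^{1/p}X_0(2T)^{1/q}\le n^{(p+1)/(2p)}\le\frac1{200\epsilon},$$

again a contradiction.

The convergence time therefore exceeds $\sqrt n/(32\epsilon)$. The stated bounds follow from $\lfloor a\rfloor\ge a/2$ for $a\ge1$. ∎

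Part (a) has $r=1$ and matches Theorem 2. Taking $p=\ln(1/\epsilon)$ also matches Theorem 1. The obstruction is non-convexity alone, since the point $0\in\overline{\mathcal X}$ has zero error. Part (b) shows that, for $p>1$, no algorithm can satisfy Theorem 2 with a constant independent of $r$.

### B. Failure of drift-plus-penalty without uniqueness

**Theorem 4.** For every $a\in(0,1]$, there is a problem with $I=2$ that satisfies Assumption 2 with $p=1$ and has the following property. For every $V>0$ and $N\ge1$, every average of consecutive decisions of Algorithm 1 within its first $N$ slots has error at least

$$\frac{a}{3(1+a)}\,(14\sqrt N)^{-(1+a)}.$$

Hence the convergence time is $\Omega(1/\epsilon^{2/(1+a)})$ for every choice of $V$.

*Proof.* Let $\gamma=a/(1+a)$, $f(y)=|y_1|+|y_2|$, $\mathcal Y=[-3,3]^2$, and

$$\mathcal X=\{(\gamma u^{1+a},\ \pm(1+u^a)):\ 0\le u\le1\}.$$

Then $f^{\rm opt}=0$. Testing $u=0$ and $u=1$ in (2) gives

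$$\Delta(w,z)\ge w+|z_2|+\gamma(-z_1)_++3(z_1-1)_+.$$

Also $\Delta=0$ when $w=z_2=0$ and $0\le z_1\le1$. So $\Lambda$ is this segment, and $\Delta\ge\gamma\delta$.

Under Algorithm 1, $w(t)=0$. The vector $Z(t)=Vz(t)$ obeys $Z(t+1)=Z(t)+x(t)-y(t)$. Since $d\le0\le f$, we have $Z(t)^\top(x(t)-y(t))\le0$. As $\|x-y\|\le7$, it follows that $\|Z(t)\|\le7\sqrt t$.

If $Z_2(t)\ne0$, then $x_2(t)$ has the opposite sign to $Z_2(t)$, and $y_2(t)$ is zero or has the same sign. If $Z_2(t)=0$, then $y_2(t)=0$. So $Z_2$ changes by at least $1$ in every slot. Of any two consecutive slots, at least one has $|Z_2|\ge1/2$.

In such a slot $t<N$, the chosen $u$ minimizes $\gamma Z_1u^{1+a}-|Z_2|u^a$. The derivative $au^{a-1}(Z_1u-|Z_2|)$ is negative for $0<u<1/(14\sqrt N)$. Hence $x_1(t)\ge\gamma(14\sqrt N)^{-(1+a)}$.

These slots form at least one third of any window of length two or more, and $x_1\ge0$ in all other slots. A window of length one has error at least $1$. This proves the bound. ∎

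In this example the algorithm starts at an exact multiplier, so the slow convergence is not a transient effect. Oscillation across $\Lambda$ drives movement along $\Lambda$. Algorithm 2 has error $O(1/T)$ on the same problem.

## VI. FINITE DECISION SETS

The preceding example has a curved decision set. We now show that Algorithm 1 needs no uniqueness when the dual function is smooth away from finitely many hyperplanes. Constants in this section may depend on the whole problem, including its dimension.

### A. Dual functions with flat kinks

**Assumption 3.** There are finitely many hyperplanes, including all $\{w_j=0\}$, and a constant $K$ such that $d$ has a $K$-Lipschitz gradient on each open cell into which they divide $\Pi$.

If $\mathcal X$ is finite, the $x$ part of (2) is piecewise linear. Assumption 3 then holds in two cases.

- *The function $f$ is strongly convex.* The minimizer $y$ in (2) is Lipschitz in $\lambda$, and so is the gradient $(g(y),-y)$ of the $y$ part.
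- *The set $\mathcal Y$ is a polytope, each $g_j$ is piecewise linear, and $f$ is piecewise linear-quadratic.* Conjugation preserves convex piecewise linear-quadratic functions, and such functions attain finite infima [17, Theorem 11.14 and Corollary 11.16]. Apply this to $f(y)$ on the polyhedron $\{(y,u):y\in\mathcal Y,\ u\ge g(y)\}$. Then $\Delta$ is piecewise linear-quadratic. Its infimum is zero by the minimax theorem, so Assumptions 1 and 3 hold.

In the second case Assumption 2 is automatic as well. A convex piecewise quadratic program satisfies $\delta\le C(\Delta+\sqrt\Delta)$ [18], which gives $p=2$. If $f$ is piecewise linear, Hoffman's bound [19] gives $p=1$.

### B. Tracking the proximal point method

We compare Algorithm 1 with the sequence $\mu(0)=0$, $\mu(t+1)=R(\mu(t))$, where

$$R(\mu)=\arg\max_{\mu'\in\Pi}\Big[d(\mu')-\frac V2\|\mu'-\mu\|^2\Big].$$

The map $R$ is non-expansive. For piecewise linear functions, closely related tracking results are the sensitivity theorem of Sharifnassab, Tsitsiklis, and Golestani [20] and the perceptron cycling theorem [21]. Our Lyapunov function adapts the geometric condition of Dupuis and Ishii [22], and it allows curvature between the kinks.

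Let $\mathcal N$ be the set of unit normals of the hyperplanes. Say that $\nu$ *conforms to* $\xi$ if, for every $n\in\mathcal N$, either $n^\top\nu=0$ or $(n^\top\nu)(n^\top\xi)>0$.

**Lemma 4.** There is a finite convex function $W(\xi)\ge\|\xi\|$ with the following property. At every $\xi$, it has a subgradient $\nu$ with $\|\nu\|\le1$ that conforms to every $\xi'$ satisfying $\|\xi'-\xi\|\le G$.

*Proof.* Let $\mathcal S$ range over all intersections of the spaces $n^\perp$, including the whole space. Let $P_{\mathcal S}$ be the projection onto $\mathcal S$, and let $\gamma$ be the least non-zero value of $\|P_{\mathcal S}n\|$. Define $a_0=1$, $a_{k+1}=a_k+(\sqrt{a_k}+G+1)^2/\gamma^2$, and

$$W(\xi)=\max_{\mathcal S}\big(\|P_{\mathcal S}\xi\|^2+a_{\operatorname{codim}\mathcal S}\big)^{1/2}.$$

Let a space $\mathcal S$ of codimension $k$ attain the maximum. Then $\nu=P_{\mathcal S}\xi/W(\xi)$ is a subgradient of norm at most $1$. Comparison with the whole space gives $\|\xi-P_{\mathcal S}\xi\|^2\le a_k$.

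If $P_{\mathcal S}n=0$, then $n^\top\nu=0$. Otherwise, comparison with $\mathcal S\cap n^\perp$ gives $(n^\top P_{\mathcal S}\xi)^2/\|P_{\mathcal S}n\|^2\ge a_{k+1}-a_k$. Hence

$$|n^\top P_{\mathcal S}\xi|\ge\sqrt{a_k}+G+1>\|\xi'-P_{\mathcal S}\xi\|.$$

So $n^\top\nu$ and $n^\top\xi'$ have the same strict sign. ∎

**Lemma 5.** Under Assumption 3, let $h$ and $h'$ be supergradients of $d$, as a function on $\Pi$, at $\lambda$ and $\mu$. If $\|\nu\|\le1$ and $\nu$ conforms to $\lambda-\mu$, then $\nu^\top(h-h')\le K\|\lambda-\mu\|$.

*Proof.* For small $s>0$, the vector $\nu$ conforms to $u=\lambda-\mu-s\nu$. Also, $\mu+s\nu$ and $\lambda-s\nu$ lie in $\Pi$, because $\mathcal N$ contains the normals of $\{w_j=0\}$. The supergradient inequalities give $s\nu^\top(h-h')\le H(\mu)$, where

$$H(a)=d(a+u+s\nu)-d(a+u)-d(a+s\nu)+d(a).$$

Consider segments $[c,c+u]$ in the interior of $\Pi$. For almost every $c$, such a segment has its endpoints off the hyperplanes and crosses them one at a time. At a crossing with normal $n$, continuity of $d$ forces the jump of $\nabla d$ to be parallel to $n$. Concavity makes it a non-positive multiple of $\operatorname{sign}(n^\top u)\,n$. Since $\nu$ conforms to $u$, the quantity $\nu^\top\nabla d$ cannot jump upward. Thus

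$$\nu^\top[\nabla d(c+u)-\nabla d(c)]\le K\|u\|.$$

Integrate over $c=a+t\nu$ for $0\le t\le s$. By Fubini's theorem, $H(a)\le sK\|u\|$ for almost every $a\in\mu+\operatorname{int}\Pi$. Continuity extends this to $a=\mu$. Divide by $s$ and let $s\to0$. ∎

**Lemma 6.** Under Assumption 3, there is a constant $C_0$ such that, for all integers $V\ge1$ and $t\ge0$, Algorithm 1 satisfies

$$\|\lambda(t)-\mu(t)\|\le C_0\lceil t/V\rceil/V.$$

*Proof.* Put $\xi(t)=V(\lambda(t)-\mu(t))$. The vector $h'=V(\mu(t+1)-\mu(t))$ is a supergradient at $\mu(t+1)$. It has norm at most $G$, because $\|h'\|^2/V\le d(\mu(t+1))-d(\mu(t))\le G\|h'\|/V$.

Write $V(\lambda(t+1)-\lambda(t))=h+\zeta$, where $h=h(x(t),y(t))$ is a supergradient at $\lambda(t)$. The projection term $\zeta$ is non-negative and is supported on coordinates with $w_j(t+1)=0$.

Take the subgradient $\nu$ from Lemma 4 at $\xi(t+1)$. It conforms both to $\xi(t+1)$ and to $V(\lambda(t)-\mu(t+1))$. If $\zeta_j>0$, then $\xi_j(t+1)\le0$ and hence $\nu_j\le0$. Therefore $\nu^\top\zeta\le0$. Convexity and Lemma 5 give

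$$W(\xi(t+1))-W(\xi(t))\le\nu^\top(h+\zeta-h')\le\frac KV\big(W(\xi(t))+G\big).$$

So $\|\xi(t)\|\le C_0=e^K(W(0)+G)$ for $t\le V$.

The argument applies from any common starting point. Hence $\|\lambda(t+s)-R^s(\lambda(t))\|\le C_0/V$ for all $t$ and all $s\le V$. Since $R$ is non-expansive, the errors from successive blocks of $V$ slots at most add. ∎

**Theorem 5.** Under Assumptions 1–3, Algorithm 1 with a suitable integer $V=\Theta(1/\epsilon)$ has convergence time

$$O(1/\epsilon)\ \text{ if }p<2,\qquad O(\epsilon^{-1}\log\epsilon^{-1})\ \text{ if }p=2,\qquad O(1/\epsilon^{2-1/(p-1)})\ \text{ if }p>2.$$

*Proof.* Let $\mu'=R(\mu)$ and $h'=V(\mu'-\mu)$. For every $\mu^*\in\Lambda$, the supergradient inequality gives

$$\|\mu-\mu^*\|^2\ge\|\mu'-\mu^*\|^2+2\Delta(\mu')/V+\|h'\|^2/V^2.\tag{17}$$

It also gives $\Delta(\mu')\le\|h'\|\,\delta(\mu')$. When $\delta(\mu')>0$, these two facts imply

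$$\delta(\mu)\ge\delta(\mu')+\frac{\Delta(\mu')}{V\delta(\mu')}\ge\delta(\mu')+\frac LV\min\{1,\delta(\mu')^{p-1}\}.$$

Thus $\delta(\mu(t))$ is non-increasing. It exceeds $1$ for $O(V)$ steps. For $s\le1/2$, it lies in $(s,2s]$ for at most $1+Vs^{2-p}/L$ steps.

Let $t_0$ be the least $t\ge V$ with $\delta(\mu(t))\le t/V^2$. Sum the step counts over dyadic $s$, down to $1/V$ if $p\le2$ and down to $V^{-1/(p-1)}$ if $p>2$. In the three cases of the theorem, this gives $t_0=O(V)$, $O(V\log V)$, and $O(V^{2-1/(p-1)})$. In particular, $t_0\le V^2$ for large $V$.

By (17), the distance from $\mu(t)$ to each multiplier is non-increasing. Hence $\|\mu(t_0)\|\le2\delta(0)$ and $\|\mu(t_0+T)-\mu(t_0)\|\le2\delta(\mu(t_0))$. For all $T\ge t_0$, Lemma 6 now gives

$$\|\lambda(t_0)\|\le2\delta(0)+C_0,\qquad\|\lambda(t_0+T)-\lambda(t_0)\|\le(2+6C_0)\,T/V^2.$$

By (3), every average that starts at $t_0$ and has length at least $t_0$ has error $O(1/V)$. Taking $V$ to be a large enough multiple of $1/\epsilon$ makes the convergence time at most $2t_0$. ∎

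### C. Summary of convergence results

Table I lists the convergence times. Only the last row has constants that depend on the dimension.

**Table I. Convergence times**

| Method | Multipliers | $p=1$ | $p=2$ |
|---|---|---|---|
| Algorithm 1 [1] | unique | $O(1/\epsilon)$ | $O(1/\epsilon^{1.5})$ |
| Algorithm 1 | arbitrary | no exponent below $2$ | no exponent below $2$ |
| Algorithm 2 | arbitrary | $O(1/\epsilon)$ | $O(1/\epsilon^{1.5})$ |
| Every sequence, worst case | unique | $\Omega(1/\epsilon)$ | $\Omega(1/\epsilon^{1.5})$ |
| Algorithm 1, Assumption 3 | arbitrary | $O(1/\epsilon)$ | $O(\epsilon^{-1}\log\epsilon^{-1})$ |

## VII. SAMPLE PROBLEMS

The simulations in [1] use $\mathcal X=\{0,1,2,3\}^2$ with the constraints $2x_1+x_2\ge1.5$ and $x_1+2x_2\ge1.5$. The objective is either $1.5x_1+x_2$ or $x_1^2+x_2^2$. Uniqueness is then broken by adding the constraint $x_1+x_2\ge1$.

Take $\mathcal Y$ to be a box. With the added constraint, the multipliers for the two objectives have $z=0$ and, respectively,

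$$w=\Big(\frac{2-s}3,\ \frac{1-2s}6,\ s\Big),\quad0\le s\le\tfrac12,\qquad\qquad w=\Big(\frac{1-s}3,\ \frac{1-s}3,\ s\Big),\quad0\le s\le1.$$

All four problems fall under Theorem 5. With or without the added constraint, Algorithm 1 converges in $O(1/\epsilon)$ slots for the linear objective and in $O(\epsilon^{-1}\log\epsilon^{-1})$ slots for the quadratic one. This proves the robustness observed in [1] and improves its $O(1/\epsilon^{1.5})$ guarantee. It also explains why those experiments could not reveal the failure in Theorem 4.

## VIII. CONCLUSION

Under dual growth of order $p$, the optimal dimension-free convergence time of time-average optimization is $\Theta(1/\epsilon^{2-1/p})$. The lower bound comes from the non-convex decision set and applies to every schedule. Multiple Lagrange multipliers do not change the optimal exponent, although the constant must depend on the shape of the multiplier set. They can slow drift-plus-penalty to nearly $1/\epsilon^2$, and occasional long steps toward the relative interior of the multiplier set restore the optimal rate. For finite decision sets with linear-quadratic data, the original algorithm already converges within a logarithmic factor of $1/\epsilon$.
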